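# The sharp shot budget for canonical double descent in quantum extreme learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shot noise can drive the risk of a quantum extreme learning machine (QELM) toward the canonical double descent curve of independent features. Meyer et al. proved this below the interpolation threshold for $o(\sqrt d)$ shots on each of $d$ observables, under moment conditions. We determine how far this budget can be raised. The observables are Pauli strings, each measured with its own $m$ shots, and the circuit is arbitrary apart from a lower bound on the mean single-shot variances. Every pool of strings has a critical budget $m_*\in[1,d]$. If $m=o(m_*)$, the label-noise term of the risk converges in probability to its canonical value for all such circuits, on both sides of the threshold. Below the threshold this condition is also necessary. If $m\gg m_*$, some circuit inflates that term to order $m/m_*$. Away from the threshold, this is the worst possible order when the single-shot variances are bounded below on every input. The critical budget is $\Theta(1)$ for strings of bounded weight and $d$ for anticommuting strings. It is $\Theta(\sqrt d)$ for Majorana bilinears, which give an example showing that the exponent of Meyer et al. is optimal.

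## I. Introduction

Ridgeless regression with $d$ independent standardized features and $n$ samples amplifies label noise by a factor that depends only on $\gamma=\lim d/n$. The factor is $\gamma/(1-\gamma)$ for $\gamma<1$ and $1/(\gamma-1)$ for $\gamma>1$ [2]. No non-degenerate feature distribution does better in expectation [3, 4], and correlated features can do much worse.

The features of a QELM are correlated, because they are expectation values in a common state. They are also estimated from finitely many shots, which adds independent noise to each of them. Noisy features are known to regularize classical interpolators [6], and shot noise was observed to have this effect in quantum kernel models [5].

Meyer, Yilmaz, Lucchi, Tacchino and Scala [1] turned this effect into a guarantee. Their Theorem 8, as revised in December 2026, shows that $m=o(\sqrt d)$ shots per observable make quadratic forms of the whitened features concentrate. It assumes that the exact readout satisfies $\mathbb E\|\phi\|^4=O(d)$, and that the single-shot variances have means bounded below and vanishing pairwise covariances. With an additional inverse-moment assumption, the canonical risk follows for $\gamma<1$. The first version of [1] raises the possibility that larger budgets, and unnormalized Pauli strings, work as well.

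Lo Monaco et al. [7, 8] have since analysed shot noise for the outcome frequencies of a single generalized measurement. They find an error term proportional to the ratio of training shots to test shots, and a triple descent for random measurements and states. These works do not address which shot budgets protect every circuit.

We answer that question for all pools of Pauli strings. There are three results.

First, we attach a geometric quantity $m_*$ to each pool. For $\gamma<1$, the label-noise term is canonical for every non-degenerate QELM if and only if $m=o(m_*)$. Sufficiency also holds for $\gamma>1$. Convergence is in probability, and no fourth-moment, covariance or inverse-moment assumption is needed.

Second, we find the cost of exceeding the budget. For every pool we construct a QELM whose label-noise term is at least of order $m/m_*$. We prove a matching upper bound for $m\gg m_*$ and $\gamma\ne1$, under a pointwise form of non-degeneracy.

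Third, we evaluate $m_*$. The exponent $1/2$ of [1] cannot be improved under the hypotheses of their theorem. A suitable pool raises it to $1$ and no further, while pools of bounded weight admit no circuit-independent budget at all.

## II. Results

**Learning setup.** A *pool* $\mathcal P=\{P_1,\dots,P_d\}$ is a set of distinct non-identity Pauli strings on $N$ qubits. A *model* consists of a circuit and an input distribution. It produces a state $\rho(x)$ on these qubits, possibly using further qubits that are not measured. The exact readout and its population covariance are
$$\phi(x)=\big(\operatorname{Tr}P_k\rho(x)\big)_{k\le d},\qquad \Sigma=\mathbb E\,\phi\phi^\top .$$

As in [1], the measured feature $\hat\phi_k$ is the mean of $m$ outcomes of $P_k$, with independent shots for different observables and inputs. The same $m$ is used for training and testing. We take $d\to\infty$ with $d/n\to\gamma\in(0,\infty)$, and allow the pool, the model and $m$ to depend on $d$.

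The single-shot variance of $P_k$ is $1-\phi_k(x)^2$. A sequence of models is *non-degenerate* if $\mathbb E[1-\phi_k^2]\ge\eta$ for all $k$, with $\eta>0$ fixed. This is the variance bound assumed in [1]. The sequence is *uniformly non-degenerate* if $1-\phi_k(x)^2\ge\eta$ for all $k$ and $x$.

**The canonical curve.** Let $\hat\Phi\in\mathbb R^{d\times n}$ collect the measured features of $n$ i.i.d. inputs, and put $\hat\Sigma=\mathbb E\,\hat\phi\hat\phi^\top$. With independent label noise of variance $\sigma^2$, the minimum-norm least-squares fit has conditional risk
$$\sigma^2+\mathrm{Bias}^2+\sigma^2V_n,\qquad V_n=\operatorname{Tr}\big[\hat\Sigma\,(\hat\Phi\hat\Phi^\top)^+\big]. \tag{1}$$
We study the label-noise term $V_n$. Its canonical value is
$$V_{\rm can}=\frac{\gamma}{1-\gamma}\quad(\gamma<1),\qquad V_{\rm can}=\frac1{\gamma-1}\quad(\gamma>1).$$

The bias vanishes when the labels are generated linearly from the measured features and $\hat\Phi$ has rank $d$, which is the setting of the guarantee in [1]. A lower bound on $V_n$ bounds the risk from below for every teacher. A common rescaling of the observables leaves $V_n$ unchanged.

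**The critical budget.** Let $K\subset\mathbb R^d$ be the set of exact readouts of all states. Define
$$H=\sup\sum_{j=1}^k\operatorname{dist}\big(\varphi_j,\ \operatorname{span}\{\varphi_i:i\ne j\}\big)^2,\qquad m_*=\frac{d^2}{H}, \tag{2}$$
where the supremum runs over all linearly independent families $\varphi_1,\dots,\varphi_k\in K$. Thus $H$ is large when there are many readouts, each far from the span of the others.

For each fixed $\gamma<1$, we prove that
$$V_n\xrightarrow{\ \mathbb P\ }V_{\rm can}\ \text{ for all non-degenerate models}\quad\Longleftrightarrow\quad m=o(m_*). \tag{3}$$
The implication from right to left holds for every $\gamma\neq1$ (Theorems 2 and 4).

For a given non-degenerate model and $\gamma<1$, the condition $m\operatorname{Tr}\Sigma=o(d)$ also suffices. This covers the regime of [1] for Pauli strings, since there $\operatorname{Tr}\Sigma=O(\sqrt d)$.

**The effect of exceeding the budget.** Every pool has a uniformly non-degenerate model, independent of $m$ and $n$, for which
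$$V_n\ge c_\gamma\,m/m_* \tag{4}$$
with probability tending to one, at every $\gamma$. Conversely, if $m/m_*\to\infty$ and $\gamma\neq1$, every uniformly non-degenerate model has $V_n=O_{\mathbb P}(m/m_*)$ (Theorem 3).

**The effect of the pool.** Every pool satisfies $1\le m_*\le\min\{d,\,4(2^N+1)\}$. Theorem 1 gives the following values.

| Pool | Critical budget $m_*$ |
|---|---|
| Any strings of weight at most $w$ | at most $4\cdot3^w$ |
| All $4^N-1$ strings | $\Theta(\sqrt d)$ |
| All $N(2N-1)$ Majorana bilinears | $\Theta(\sqrt d)$ |
| $C2^NN^6$ random strings (with probability at least $0.98$) | $\Theta(d/\log^6d)$ |
| Pairwise anticommuting strings | $d$ |
| $Z_1,\dots,Z_b$ and $d-b$ anticommuting strings on other qubits | $\Theta(\min\{d,\,d^2/b^2\})$ |

The Majorana pool shows that Theorem 8 of [1] is sharp. It carries an explicit model that meets all the hypotheses on the readout and has $\hat\Sigma$ proportional to the identity. For any fixed $c>0$ and $m\ge c\sqrt d$, both the concentration of quadratic forms and the canonical risk for $\gamma<1$ fail (Proposition 2).

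A natural guess for the budget is $d/\beta$, where $\beta=\max_{\varphi\in K}\|\varphi\|^2$. This is the inverse of the commutation index [9, 10]. It is always a lower bound on $m_*$, but the last row shows that it can be polynomially too small. For $b\approx\sqrt d$ it has order $\sqrt d$, whereas $m_*$ has order $d$.

**The price of the guarantee.** For every model and every $\varepsilon>0$,
$$\#\{i:\lambda_i(\Sigma)\ge\varepsilon/m\}\le 2d\sqrt{m/(\varepsilon m_*)}. \tag{5}$$
Whenever the circuit-independent guarantee holds, only $o(d)$ directions of the readout therefore reach the noise level $1/m$.

## III. Discussion

Equation (3) makes the shot budget a property of the measured observables. Equation (5) explains the mechanism. Shot noise guarantees the canonical curve for all circuits only when it hides all but a vanishing fraction of the feature directions. This links the guarantee to the loss of resolvable capacity studied by Hu et al. [11].

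The simulations of [1] use strings of weight one and two, for which $m_*\le36$ however large the pool is. For growing pools of this kind, even one shot per observable does not guarantee the canonical curve. This is compatible with the reported experiments, which concern particular circuits. Our statements also concern the value of the risk and do not locate its peaks.

Several restrictions remain. The upper bounds hold in probability, and we do not control the rare events that could affect $\mathbb EV_n$. The lower bounds do hold in expectation. Necessity in the window $m=\Theta(m_*)$ is proved only for $\gamma<1$. For a general pool, the extremal reservoir need not have an efficient circuit. Finally, we do not treat the bias, or schemes in which several observables share shots.

## IV. Methods

**Reduction to ridge residuals.** Shot noise keeps the smallest singular value of the feature matrix away from zero. Given this, the contribution of the exact readout to $V_n$ is bounded by a ridge residual, which measures how well the training readouts reproduce a test readout.

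**Paving.** We compare ridge residuals with the distances in Equation (2) using the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [12]. It splits the points with large residuals into boundedly many well-separated families. This step gives a threshold with no logarithmic loss.

**Rare inputs.** For the lower bound, each member of an extremal family in Equation (2) occurs with probability $1/(4d)$. A constant fraction of them is then absent from the training set, and the fit must express their readouts through shot noise. Rare directions are a familiar source of lower bounds for least squares; see, for example, [14]. In the critical window we use the leverage identity of Mourtada [3].

---

# Supplementary Material

## A. Notations

"With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ depend only on $\gamma$ and $\eta$, unless stated otherwise. The set $K$ is compact and convex. It contains $0$, from the maximally mixed state, and each coordinate vector, from the state $(I+P_k)/2^N$. An input with $\phi(x)=0$ is called *blank*.

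**Rescaled features.** Write
$$\psi=\sqrt m\,\hat\phi=a+\xi,\qquad a=\sqrt m\,\phi .$$
The corresponding training matrices are $\Psi=A+\Xi$, and we put $G=\Psi\Psi^\top$.

Given the inputs, the entries of $\Xi$ are independent and centred, with variances $1-\phi_k(x_j)^2$. Hoeffding's lemma gives $\mathbb Ee^{t\Xi_{kj}}\le e^{t^2/2}$. The norm bound for matrices with independent sub-Gaussian entries [19, Theorem 4.4.5] therefore gives $\|\Xi\|\le C\sqrt n$ w.h.p., uniformly in the inputs.

Let $Q=\operatorname{diag}(\mathbb E\phi_k^2)$, so that $\mathbb E\psi\psi^\top=\mathbb Eaa^\top+I-Q$. Writing $\mathbb E_{\rm te}$ for the average over a test point, we obtain
$$V_n=\mathbb E_{\rm te}\|\Psi^+\psi\|^2=\operatorname{Tr}G^+-\operatorname{Tr}(QG^+)+S_n,\qquad S_n=\mathbb E_{\rm te}\|\Psi^+a\|^2. \tag{A1}$$
In particular, $S_n\le V_n\le S_n+\operatorname{Tr}G^+$.

**Realization by a QELM.** Every finitely supported distribution on $K$ arises from a QELM of the form used in [1], with one upload and a scalar input. To see this, take a register whose dimension $M$ is a large power of two. Prepare its uniform superposition and encode $x$ with the generator $\operatorname{diag}(0,\dots,M-1)$. The inputs $x=2\pi j/M$ give orthonormal states. The final reservoir unitary can map the $j$-th of them, together with ancillas, to $|j\rangle$ tensored with a purification of any prescribed state $\rho_j$.

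## B. Overview

Section C evaluates $m_*$. Section D proves sufficiency in Equation (3). Section E proves Equation (4), necessity, and the optimality of the exponent in [1]. Sections D and E use a bound on the smallest singular value, Lemma 5, which is proved independently in Section F.

## C. Geometry of Pauli Pools

For $0\le k<d$, define
$$\omega_k=\min_{\dim E\le k}\ \max_{\varphi\in K}\operatorname{dist}(\varphi,E),\qquad \beta_k=\min_{|S|\le k}\beta(\mathcal P\setminus S).$$
The $\omega_k$ are the Kolmogorov widths of $K$. The number $\beta_k$ is the value of $\beta$ after the best deletion of at most $k$ strings, and we set $\beta_k=0$ for $k\ge d$.

**Lemma 1.** *The following hold for every pool and every $k<d$.*

1. $(k+1)\,\omega_k^2\le H\le 8\sum_{i<d}\omega_i^2$.
2. $\beta_{2k}/2\le\omega_k^2\le\beta_k$.
3. $\max\{d,\ \beta^2/4\}\le H\le d\beta$.
4. *If some random state has $\mathbb E\phi_l^2\ge\delta$ for all $l$, then $m_*\le4/\delta$.*

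*Proof.* (1) We use the classical maximal-volume argument. Choose $k+1$ points of $K$ that span a parallelepiped of maximal volume. Each is a farthest point of $K$ from the span of the other $k$, so its distance from that span is at least $\omega_k$. This is the lower bound.

For the upper bound, order the distances of a family in Equation (2) as $r_1\ge r_2\ge\cdots$. Let $\Gamma$ be the Gram matrix of the first $\ell$ vectors, and put $i=\lfloor\ell/2\rfloor$. The number $1/(\Gamma^{-1})_{jj}$ is the squared distance from $\varphi_j$ to the span of the other $\ell-1$ vectors. Hence $\operatorname{Tr}\Gamma^{-1}\le\ell/r_\ell^2$. By the Eckart–Young theorem, the $\ell-i$ smallest eigenvalues of $\Gamma$ sum to at most $\ell\omega_i^2$. Cauchy–Schwarz gives $(\ell-i)^2\le\ell^2\omega_i^2/r_\ell^2$, so $r_\ell^2\le4\omega_{\lfloor\ell/2\rfloor}^2$. Now sum over $\ell$.

(2) Coordinate subspaces give $\omega_k^2\le\beta_k$. For the other bound, conjugate a random state by an independent uniform Pauli string. This multiplies the coordinates of $\phi$ by pairwise uncorrelated signs. So for the projector $\Pi$ onto any subspace $E$,
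$$\max_{\varphi\in K}\operatorname{dist}(\varphi,E)^2\ge\sum_l(1-\Pi_{ll})\,\mathbb E\phi_l^2. \tag{C1}$$
If $\dim E\le k$, the set $S=\{l:\Pi_{ll}>1/2\}$ has at most $2k$ elements. Apply Eq. (C1) to a state attaining $\beta(\mathcal P\setminus S)$.

(3) The coordinate vectors give $H\ge d$, and $H\le d\beta$ is immediate. Eq. (C1) gives $\omega_k^2\ge\beta-k$. Part (1) with $k=\lfloor\beta/2\rfloor$ then gives $H\ge\beta^2/4$.

(4) Eq. (C1) gives $\omega_k^2\ge\delta(d-k)$. Apply part (1) with $k=\lfloor d/2\rfloor$. ∎

With $\Lambda=\max_k(k+1)\beta_k$, parts (1) and (2) give
$$\Lambda/4\le H\le8(1+\ln d)\Lambda .$$
Since $\beta$ depends only on the anticommutation graph [10], that graph determines $m_*$ up to a factor $O(\log d)$.

Equation (5) also follows. If $\ell\geq1$ eigenvalues of $\Sigma$ are at least $\varepsilon/m$, then $\omega_k^2\ge\sum_{i>k}\lambda_i(\Sigma)\ge(\ell-k)\varepsilon/m$. Taking $k=\lfloor\ell/2\rfloor$ gives $H\ge\ell^2\varepsilon/(4m)$.

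**Theorem 1 (Values of the Budget).** *Every pool satisfies*
$$1\le d/\beta\le m_*\le\min\{d,\ 4(2^N+1)\},$$
*and the entries of the table in Section II hold.*

*Proof.* A Haar-random pure state has $\mathbb E\phi_l^2=1/(2^N+1)$. The general bounds therefore follow from Lemma 1(3) and 1(4).

*Bounded weight.* Put each qubit independently in an eigenstate of a uniformly chosen $X$, $Y$ or $Z$. Then $\mathbb E\phi_l^2\ge3^{-w}$, and Lemma 1(4) applies.

*All strings.* Since $\operatorname{Tr}\rho^2\le1$, we have $\beta\le2^N-1$. Hence $m_*\ge2^N+1$.

*Majorana bilinears.* Let $\chi_1,\dots,\chi_{2N}$ be the Jordan–Wigner Majorana operators. Up to signs, the operators $i\chi_s\chi_t$ with $s<t$ are distinct Pauli strings. Their expectation values form a real antisymmetric matrix $R$. The matrix $(\langle\chi_s\chi_t\rangle)=I-iR$ is positive semidefinite, so $\|R\|\le1$ and $\beta\le N$. The $N$ bilinears of a perfect matching commute. A joint eigenstate for a uniformly random matching gives $\mathbb E\phi_l^2\ge1/(2N-1)$. Thus $2N-1\le m_*\le4(2N-1)$.

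*Random strings.* We use Liu's restricted isometry theorem [13, Theorem 2.1] with distortion $1/2$. For a large absolute constant $C$, draw $M=C2^NN^6$ strings independently and uniformly. With probability at least $0.99$, every pure state satisfies
$$\frac{2^N}{M}\sum_{i\le M}(\operatorname{Tr}P_i\rho)^2\le\frac94 .$$
By convexity, so does every state. Delete repetitions and the identity. For large $N$ we have $M\le4^N$, so the expected number of distinct strings is at least $(1-1/e)M$. The bounded differences inequality gives $d\ge M/2$ w.h.p. Hence $m_*\ge d/\beta\ge\frac29\,2^N$, and $2^N=\Theta(d/\log^6d)$.

*Anticommuting strings.* Here $(\sum_lt_lP_l)^2=\|t\|^2I$ for real $t$. So $\beta=1$ and $m_*=d$.

*The mixed pool.* Let $1\le b<d$. Then $b\le\beta\le b+1$, and $\beta_k\le1$ for $k\ge b$. Lemma 1 gives $\max\{d,b^2/4\}\le H\le8(b(b+1)+d)$. ∎

## D. Canonical Double Descent Below the Budget

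### D.1 Ridge Residuals and Paving

We use the following theorem [12, Corollary 1.5]. Suppose that $\sum_jg_jg_j^\top=I$ and $\|g_j\|^2\le\delta$ for all $j$. Then, for every positive integer $r$, the indices can be partitioned into $r$ classes $J$, each satisfying
$$\Big\|\sum_{j\in J}g_jg_j^\top\Big\|\le\big(r^{-1/2}+\delta^{1/2}\big)^2 .$$
By adding short vectors, the same holds when $\sum_jg_jg_j^\top\preceq I$.

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_\ell\in K$, $\lambda>0$ and $0<\theta\le1/2$. Put*
$$\tau_j=\min_u\Big\{\|u\|^2+\lambda^{-1}\big\|\varphi_j-\textstyle\sum_{i\ne j}u_i\varphi_i\big\|^2\Big\}.$$
*Then $\sum_j\tau_j\le2\theta\ell+68\,\theta^{-3}H/\lambda$.*

*Proof.* Let $B$ be the Gram matrix of the $\varphi_j$ divided by $\lambda$, and let $M=(I+B)^{-1}$. Then
$$1+\tau_j=\min\{y^\top(I+B)y:\ y_j=1\}=1/M_{jj}. \tag{D1}$$
An index with $M_{jj}>1-\theta$ therefore has $\tau_j\le2\theta$.

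For the remaining indices, apply the quoted theorem to $g_j=M^{1/2}e_j$, with $\delta=1-\theta$ and $r=\lceil16/\theta^2\rceil\le17/\theta^2$. The principal submatrix on each class $J$ satisfies
$$\|M_J\|\le(\theta/4+1-\theta/2)^2\le1-\theta/4 .$$
The Schur complement formula gives $(I+B_J)^{-1}\preceq M_J$. Every eigenvalue $\mu$ of $B_J$ thus has $\mu/(1+\mu)\ge\theta/4$. In particular, the vectors of the class are linearly independent, and
$$B_J^{-1}\preceq\frac4\theta(I+B_J)^{-1}\preceq\frac4\theta M_J .$$
For $j\in J$ we conclude that
$$\tau_j\le\frac1{M_{jj}}\le\frac{4}{\theta\,(B_J^{-1})_{jj}}=\frac4{\theta\lambda}\operatorname{dist}\big(\varphi_j,\operatorname{span}\{\varphi_i:i\in J\setminus\{j\}\}\big)^2 .$$
Each of the $r$ classes contributes at most $4H/(\theta\lambda)$. ∎

For a test input, define
$$\tau=\min_u\big\{\|u\|^2+\|a-Au\|^2/n\big\},\qquad T_n=\mathbb E\,\tau ,$$
where the expectation covers both the training and the test inputs. These $n+1$ inputs are exchangeable. Lemma 2 with $\lambda=n/m$ gives the first bound below, and the choice $u=0$ gives the second:
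$$T_n\le2\theta+68\,\theta^{-3}\,\frac{mH}{n^2},\qquad T_n\le\frac{m\operatorname{Tr}\Sigma}{n}. \tag{D2}$$

**Lemma 3.** *If $\|\Xi\|\le C\sqrt n$ and $\|\Psi^+\|\le C/\sqrt n$, then $S_n\le C'\,\mathbb E_{\rm te}\tau$, where $C'$ depends only on $C$.*

*Proof.* For every $u$ we have $a=\Psi u-\Xi u+(a-Au)$. Since $\|\Psi^+\Psi\|\le1$,
$$\|\Psi^+a\|\le(1+C^2)\|u\|+C\|a-Au\|/\sqrt n .$$
Square this and minimize over $u$. ∎

### D.2 Convergence of the Label-Noise Term

**Proposition 1.** *Let $\gamma\ne1$, and consider non-degenerate models with $\operatorname{Tr}\Sigma=o(d)$ and $T_n\to0$. If $\gamma>1$, assume also that $\|\phi(x)\|^2\le d/2$ for all $x$. Then $V_n\to V_{\rm can}$ in probability.*

*Proof.* **The signal matrix.** Apply Eq. (D1) to the $n+1$ inputs, with $\lambda=n/m$. It gives $\operatorname{Tr}[B(I+B)^{-1}]=\sum_j(1-M_{jj})\le\sum_j\tau_j$. Deleting a column does not increase singular values, so
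$$\mathbb E\sum_i\frac{s_i(A)^2}{s_i(A)^2+n}\le(n+1)T_n=o(n).$$
Let $\varepsilon_n\to0$ slowly enough. Then, w.h.p., only $o(n)$ singular values of $A$ exceed $\varepsilon_n\sqrt n$. Thus $A$ is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(\sqrt n)$.

**The noise variances.** Put $v_{kj}=1-\phi_k(x_j)^2$. The sum $\sum_{k,j}(1-v_{kj})$ has mean $n\operatorname{Tr}\Sigma$, so it is $o(n^2)$ w.h.p. By Hoeffding's inequality and a union bound, every row of $(v_{kj})$ has average at least $\eta/2$ w.h.p. If $\gamma>1$, every column has average at least $1/2$.

Condition on inputs with all these properties. Apply Lemma 5(ii) to $\Psi^\top$ if $\gamma<1$, and to $\Psi$ if $\gamma>1$. It shows that all $\min(d,n)$ singular values of $\Psi$ are at least $c\sqrt n$ w.h.p.

**The spectrum.** Add to $\Xi$ independent centred Gaussian entries with variances $1-v_{kj}$. The resulting matrix $\Xi'$ has independent centred entries with unit variance and bounded fourth moments. Such matrices obey the Marchenko–Pastur law [18, Theorem 3.10].

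With high probability, $\Psi-\Xi'$ is a sum of three matrices, of rank $o(n)$, operator norm $o(\sqrt n)$ and Hilbert–Schmidt norm $o(n)$ respectively. By interlacing, Weyl's inequality and the Hoffman–Wielandt inequality, $\Psi/\sqrt n$ has the same limiting singular value distribution as $\Xi'/\sqrt n$.

The function $s\mapsto s^{-2}$ is bounded and continuous on $[c,\infty)$. The Marchenko–Pastur law with ratio $y<1$ has inverse moment $1/(1-y)$. Hence $\operatorname{Tr}G^+\to V_{\rm can}$ in probability.

Finally, $\operatorname{Tr}(QG^+)\le C\operatorname{Tr}\Sigma/n\to0$ w.h.p., and $S_n\to0$ in probability by Lemma 3. The claim follows from Eq. (A1). ∎

**Theorem 2 (Sufficiency).** *Non-degenerate models satisfy $V_n\to V_{\rm can}$ in probability in each of the following cases:*

1. $\gamma\ne1$ *and* $m=o(m_*)$;
2. $\gamma<1$ *and* $m\operatorname{Tr}\Sigma=o(d)$.

*Proof.* In case (1) we have $mH=o(n^2)$. Since $\theta$ is arbitrary, Eq. (D2) gives $T_n\to0$. Lemma 1(3) gives $\|\phi(x)\|^2\le\beta\le2\sqrt H=o(d)$. In case (2), the second bound in Eq. (D2) gives $T_n\to0$, and $\operatorname{Tr}\Sigma=o(d)$ because $m\ge1$. Proposition 1 applies in both cases. ∎

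## E. Failure of the Canonical Curve Beyond the Budget

### E.1 The Rare-Input Model

Choose a family $\varphi_1,\dots,\varphi_k$ in Equation (2) whose distances $r_j$ satisfy $\sum_jr_j^2\ge H/2$. In the *rare-input model*, the readout equals $\varphi_j/2$ with probability $1/(4d)$ for each $j$, and the input is blank otherwise. Since $k\le d$, blank inputs have probability at least $3/4$. The model is uniformly non-degenerate with $\eta=3/4$.

**Theorem 3 (Cost of Excess Shots).**

1. *For every $\gamma>0$ and all shot numbers $m$, the rare-input model satisfies $V_n\ge S_n\ge c\,m/m_*$ w.h.p.*
2. *If $\gamma\ne1$ and $m/m_*\to\infty$, uniformly non-degenerate models satisfy $V_n=O_{\mathbb P}(m/m_*)$.*

*Proof.* (1) **Unseen readouts.** Call $j$ *unseen* if no training input has readout $\varphi_j/2$. This has probability $(1-\frac1{4d})^n\to e^{-1/(4\gamma)}$. These events are pairwise negatively correlated, and $r_j^2\le\beta\le2\sqrt H$. Therefore
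$$\operatorname{Var}\Big(\sum_{j\text{ unseen}}r_j^2\Big)\le\sum_jr_j^4\le2H^{3/2}.$$
Since $H\ge d\to\infty$, Chebyshev's inequality gives $\sum_{j\text{ unseen}}r_j^2\ge cH$ w.h.p.

With high probability, at least $n/2$ training inputs are blank. Let $\Xi_0$ consist of their columns in $\Psi$. Let $\Pi$ project onto the orthogonal complement of the remaining columns. Given the inputs, $\Xi_0$ is independent of $\Pi$, and its entries are i.i.d. and centred, with variance one and fourth moment at most three.

Put $a_j=\sqrt m\,\varphi_j/2$. For each $j$, Chebyshev's inequality shows that
$$\|\Xi_0^\top\Pi a_j\|^2\ge\frac n4\|\Pi a_j\|^2 \tag{E1}$$
fails with conditional probability at most $16/n$. Call $j$ *good* if it is unseen and satisfies Eq. (E1). By Markov's inequality, $\sum_{j\text{ good}}r_j^2\ge cH$ w.h.p., with a smaller $c$.

**The cost of one good readout.** Assume $\|\Xi\|\le C\sqrt n$ with $C\ge1$. For a good $j$, put $u=\Psi^+a_j$ and $e=a_j-\Psi u$. Let $u_0$ be the part of $u$ on the blank columns.

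The residual $e$ is the projection of $a_j$ onto the orthogonal complement of all the columns. Hence $\|e\|\le\|\Pi a_j\|$ and
$$0=\Xi_0^\top e=\Xi_0^\top\Pi e=\Xi_0^\top\Pi a_j-\Xi_0^\top\Pi\,\Xi_0u_0 .$$
Together with Eq. (E1), this gives $\|e\|\le\|\Pi a_j\|\le2C^2\sqrt n\,\|u\|$.

Choose a unit vector $\nu$ orthogonal to all $\varphi_i$ with $i\ne j$, such that $\nu^\top\varphi_j=r_j$. As $j$ is unseen, $\nu^\top A=0$. Thus
$$\tfrac12\sqrt m\,r_j=\nu^\top a_j=\nu^\top\Xi u+\nu^\top e\le3C^2\sqrt n\,\|u\|.$$
Summing over the good indices, we obtain
$$S_n\ge\frac1{4d}\sum_{j\text{ good}}\frac{m\,r_j^2}{36\,C^4n}\ge c\,\frac{mH}{d^2}.$$

(2) Since $m_*\ge1$, we have $m\to\infty$. Lemma 5(i) gives $\|\Psi^+\|\le C/\sqrt n$ w.h.p. By Eq. (A1) and Lemma 3, $V_n\le C+C\,\mathbb E_{\rm te}\tau$ w.h.p. Apply Markov's inequality and Eq. (D2) with $\theta=1/2$. ∎

### E.2 The Critical Window

When $m/m_*$ is a small constant, the bound in Theorem 3(1) lies below $V_{\rm can}$. We then use the fact that the canonical value is attained only when leverage scores are asymptotically constant. This follows the convexity argument of Mourtada [3].

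**Lemma 4.** *Let $\gamma<1$. Suppose that blank inputs have probability at least $1/2$, and that $\Psi$ has rank $d$ w.h.p. Suppose also that either $V_n\le V_{\rm can}+o_{\mathbb P}(1)$ or $\limsup\mathbb EV_n\le V_{\rm can}$. Then $S_n-\operatorname{Tr}(QG^+)\to0$ in probability.*

*Proof.* Let $h=\mathbb E_{\rm te}\,\psi^\top(G+\psi\psi^\top)^+\psi\in[0,1]$ be the mean leverage of the test point. The $n+1$ leverages sum to the rank, so exchangeability gives $\mathbb Eh\to\gamma$.

On the event $F$ that $\Psi$ has rank $d$, the leverage equals $t/(1+t)$, where $t=\psi^\top G^{-1}\psi$. We have the identity
$$\frac t{1+t}=\gamma+(1-\gamma)^2\Big[(t-V_{\rm can})-\frac{(t-V_{\rm can})^2}{1+t}\Big].$$
Averaging over the test point gives, on $F$,
$$h=\gamma+(1-\gamma)^2(V_n-V_{\rm can}-\Delta),\qquad\Delta=\mathbb E_{\rm te}\frac{(t-V_{\rm can})^2}{1+t}\ge0 .$$

Under the first hypothesis, $h\le\gamma+o_{\mathbb P}(1)$. Since $h$ is bounded and $\mathbb Eh\to\gamma$, it follows that $h\to\gamma$ and then $\Delta\to0$, both in probability. Under the second hypothesis, taking expectations on $F$ gives $\mathbb E[\Delta\mathbf 1_F]\to0$. In both cases $V_n$ is bounded in probability, and Cauchy–Schwarz yields
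$$\mathbb E_{\rm te}|t-V_{\rm can}|\le\sqrt{\Delta(1+V_n)}\xrightarrow{\ \mathbb P\ }0 .$$

In particular, $V_n\to V_{\rm can}$. Conditioned on a blank test input, $\psi$ is isotropic and $t$ has mean $\operatorname{Tr}G^{-1}$. Blank inputs have probability at least $1/2$, so $\operatorname{Tr}G^{-1}\to V_{\rm can}$ as well. Eq. (A1) completes the proof. ∎

**Theorem 4 (Necessity).** *Let $\gamma<1$, and suppose that $m/m_*\not\to0$. Then there are uniformly non-degenerate models and $\varepsilon>0$ such that, along a subsequence,*
$$\mathbb P(V_n\ge V_{\rm can}+\varepsilon)\ge\varepsilon\qquad\text{and}\qquad\mathbb EV_n\ge V_{\rm can}+\varepsilon .$$

*Proof.* Pass to a subsequence on which $m/m_*$ is bounded away from zero and one of the following three cases holds.

*Case 1: $m/m_*\to\infty$.* The rare-input model has $V_n\to\infty$ in probability, by Theorem 3(1).

In the other two cases, we exhibit a model for which $\Psi$ has rank $d$ and $|S_n-\operatorname{Tr}(QG^+)|$ is bounded away from zero, both w.h.p. Each alternative in Lemma 4 then fails along every further subsequence, which gives the claim.

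*Case 2: $m/m_*$ is bounded and $m\to\infty$.* Use the rare-input model. Here $m_*\to\infty$, so $\beta\le2\sqrt H=o(d)$. By Lemma 5(i), w.h.p. $\Psi$ has rank $d$ and $\operatorname{Tr}(QG^{-1})\le C\beta/n\to0$. By Theorem 3(1), $S_n$ is bounded away from zero.

*Case 3: $m$ is bounded.* Then $m_*$ is bounded, so $\beta\ge d/m_*$ has order $d$. Choose $\varphi\in K$ with $\|\varphi\|^2=\beta$. Let the readout be $\varphi/2$ or $0$, each with probability $1/2$.

The matrix $A$ has rank at most one, and all noise variances are at least $3/4$, so Lemma 5(ii) applies. With high probability, the readout $\varphi/2$ occurs at least $n/4$ times in training. Averaging these columns shows that $\tau\le4/n$, so $S_n\to0$ by Lemma 3.

On the other hand, $|\psi_k|\le\sqrt m$ gives $(G^{-1})_{kk}\ge1/G_{kk}\ge1/(mn)$. Hence $\operatorname{Tr}(QG^{-1})\ge\beta/(8mn)$, which is bounded away from zero. ∎

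### E.3 Optimality of the Exponent One Half

Put $z=\hat\Sigma^{-1/2}\hat\phi$. The conclusion of [1, Theorem 8] is that $\operatorname{Var}(z^\top Bz)=o(d^2)$, uniformly over $\|B\|\le1$.

**Proposition 2.** *Let $N$ run over the powers of two, and take the pool of $d=N(2N-1)$ Majorana bilinears. There is a model, independent of $m$, with the following properties.*

1. *The readout satisfies $\|\phi(x)\|^4\le d$. The single-shot variances are at least $3/4$, and their pairwise covariances tend to zero uniformly. Both $\Sigma$ and $\hat\Sigma$ are multiples of the identity.*
2. *If $m\ge c_0\sqrt d$ for a fixed $c_0>0$, then $\operatorname{Var}(\|z\|^2)=\Omega(d^2)$.*
3. *For each $\gamma<1$, we have $V_n\to V_{\rm can}$ in probability if and only if $m=o(\sqrt d)$.*

*Proof.* Partition the edges of the complete graph on $2N$ vertices into $2N-1$ perfect matchings. The $N$ bilinears of one matching are independent and commute, so every sign pattern is attained by a joint eigenstate. Any other bilinear anticommutes with one of them and has expectation zero in that state.

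For each matching, use the $N$ rows of a Hadamard matrix as sign patterns. This produces $d$ orthogonal vectors in $K$, each of squared norm $N$. Since $\beta\le N$, we obtain $H=dN$ and $m_*=2N-1$. Take the rare-input model of this family.

Its covariance is $\Sigma=qI$ with $q=N/(16d)$, and $\mathbb E\psi\psi^\top=(1+(m-1)q)I$. Moreover, $\|\phi\|^4\le N^2\le d$ and $|\operatorname{Cov}(\phi_k^2,\phi_l^2)|\le\max_k\mathbb E\phi_k^4\le q\to0$. This proves (1).

Next, $\mathbb E[\|\psi\|^2\mid x]=d+(m-1)\|\phi(x)\|^2$. The quantity $\|\phi(x)\|^2$ equals $4dq$ with probability $1/4$ and is zero otherwise. The law of total variance gives
$$\operatorname{Var}(\|z\|^2)\ge3d^2\Big(\frac{(m-1)q}{1+(m-1)q}\Big)^2 .$$
Since $q=\Theta(d^{-1/2})$, this proves (2).

Part (3) follows from Theorem 2 and Cases 1 and 2 of Theorem 4. Case 3 cannot occur, because $m_*\to\infty$. ∎

## F. Technical Details

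It remains to bound the smallest singular value. Tikhomirov [17] treats arbitrary shifts of matrices with i.i.d. entries. Shot noise is not identically distributed, and its variance may vanish on some entries, so we give a proof. It follows the decomposition of the sphere in [15, 16], with nets taken in a norm adapted to the shift.

**Lemma 5.** *Let $W=D+Z$ be a $p\times q$ matrix, with $p\to\infty$ and $q/p\to\alpha\in(0,1)$. Let $D$ be deterministic. Let the entries of $Z$ be independent, each equal to $m^{-1/2}$ times a centred sum of $m$ independent $\pm1$ variables, and write $v_{ij}$ for their variances. Fix $\eta>0$ and assume one of the following.*

(i) *All $v_{ij}\ge\eta$, and $m\to\infty$.*

(ii) *Every column of $(v_{ij})$ has average at least $\eta$, and all but $o(p^2)$ entries satisfy $v_{ij}\ge1/2$. Moreover, $D=D_0+D_1$ with $\operatorname{rank}D_0=o(p)$ and $\|D_1\|=o(\sqrt p)$.*

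*Then $s_{\min}(W)\ge c\sqrt p$ w.h.p., where $c>0$ depends only on $\alpha$ and $\eta$.*

*Proof.* Fix an absolute constant $C_0\ge1$ such that the event $\mathcal E=\{\|Z\|\le C_0\sqrt p\}$ holds w.h.p.

We use the following consequence of the Berry–Esseen theorem. If $X$ is a sum of independent centred terms, each bounded by $b$, with total variance $v$, then
$$\sup_t\mathbb P(|X-t|\le\varepsilon)\le(\varepsilon+Cb)/\sqrt v. \tag{F1}$$
The bound persists when an independent variable is added to $X$.

**Step 1: smooth vectors.** Put $\alpha'=(1+\alpha)/2$ and fix $L\ge1$. Call a unit vector $y$ *smooth* if at least $\alpha'p$ rows $i$ satisfy
$$\sup_t\mathbb P(|(Zy)_i-t|\le\varepsilon)\le L\varepsilon .$$
We claim that if $\varepsilon=\varepsilon(L,\alpha)\le1/(2L)$ is small enough, then w.h.p. all smooth vectors satisfy $\|Wy\|>\varepsilon\sqrt p/2$. This holds for every $D$.

For a row as above, covering the line by intervals of length $2\varepsilon$ gives
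$$\mathbb Ee^{-(Wy)_i^2/\varepsilon^2}\le L\varepsilon\Big(1+2\sum_{j\ge1}e^{-(2j-1)^2}\Big)\le2L\varepsilon .$$
The rows are independent, so a fixed smooth vector satisfies
$$\mathbb P(\|Wy\|\le\varepsilon\sqrt p)\le e^p(2L\varepsilon)^{\alpha'p}.$$

Introduce the norm $|y|_D=\|y\|+\|Dy\|/\sqrt p$. On $\mathcal E$ we have $\|Wy\|\le C_0\sqrt p\,|y|_D$ for all $y$. Also on $\mathcal E$, every unit vector with $\|Wy\|\le\varepsilon\sqrt p/2$ satisfies $|y|_D\le C_0+2$.

By the volumetric bound, the smooth vectors in this ball have an $\varepsilon/(2C_0)$-net for $|\cdot|_D$ that consists of at most $(C_1/\varepsilon)^q$ smooth vectors. Here $C_1$ is an absolute constant. On $\mathcal E$, a violation of the claim yields a net point $y'$ with $\|Wy'\|\le\varepsilon\sqrt p$. The probability of this is at most
$$(C_1/\varepsilon)^q\,e^p\,(2L\varepsilon)^{\alpha'p}.$$
Since $\alpha'>\alpha$, this is at most $e^{-p}$ for small $\varepsilon$ and large $p$, which proves the claim.

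Under (i), each $(Zy)_i$ is a sum of independent terms bounded by $2/\sqrt m$, with variance at least $\eta$. By Eq. (F1), every unit vector is smooth with $L=2/\sqrt\eta$ once $m$ is large. This settles (i). From now on we assume (ii).

**Step 2: peaked vectors.** For any unit vector $y$, the variances of the $(Zy)_i$ are at most one and sum to at least $\eta p$. So at least $\eta p/2$ rows have variance at least $\eta/2$. The fourth moments are bounded by an absolute constant. The Paley–Zygmund inequality therefore gives $\mathbb P(|(Zy)_i-t|\ge\sqrt\eta/2)\ge c$ for these rows, uniformly in $t$. By a Chernoff bound, there is $c_1=c_1(\eta)\in(0,1)$ such that
$$\mathbb P(\|Zy-f\|\le4c_1\sqrt p)\le e^{-c_1p}\qquad\text{for every fixed }f\in\mathbb R^p. \tag{F2}$$

Put $\zeta=c_1/C_0$. For $\delta>0$, let $J(y)=\{j:|y_j|\le(\delta q)^{-1/2}\}$. Call a unit vector $y$ *peaked* if $\|y_{J(y)}\|\le\zeta/4$. Such a vector is within $\zeta/4$ of a vector in the unit ball with at most $\delta q$ non-zero entries. The peaked vectors thus have a Euclidean $\zeta$-net of at most $(C/(\delta\zeta))^{\delta q}$ unit vectors. Fix $\delta$ so small that this number is at most $e^{c_1p/2}$.

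Suppose that $\mathcal E$ holds and that a peaked $y$ has $\|Wy\|\le c_1\sqrt p$. For large $p$, the vector $f=-D_0y$ satisfies
$$\|Zy-f\|\le2c_1\sqrt p,\qquad\|f\|\le(C_0+2)\sqrt p .$$
The ball of this last radius in the range of $D_0$ has a $c_1\sqrt p$-net of size $e^{o(p)}$. Rounding $y$ and $f$ to their nets gives $\|Zy'-f'\|\le4c_1\sqrt p$. By Eq. (F2) and a union bound, this has probability at most $e^{-c_1p/2+o(p)}$.

**Step 3: the remaining vectors.** All but $o(p)$ rows contain only $o(q)$ entries with $v_{ij}<1/2$. Take such a row $i$ and a unit vector $y$ that is not peaked. The sum $\sum_{j\in J(y)}Z_{ij}y_j$ has variance at least
$$\frac12\Big(\frac{\zeta^2}{16}-\frac{o(q)}{\delta q}\Big)\ge\frac{\zeta^2}{64}.$$
It is a sum of independent centred terms bounded by $2(\delta q)^{-1/2}$. By Eq. (F1), all such $y$ are smooth with $L=16/\zeta$ once $p$ is large, and Step 1 applies to them.

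Combining Steps 2 and 3 gives $s_{\min}(W)\ge\min\{c_1,\varepsilon/2\}\sqrt p$ w.h.p. ∎
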